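# On Highly Independent Circuits of Small Depth and the Limits of Extended Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kushilevitz-Mansour algorithm, the Harmonic Sieve and the Bounded Sieve use membership queries only to estimate averages that involve one or two random points at a time. We determine how far algorithms of this kind can go on circuits of constant depth. The learner may ask for the expected outcome of any experiment that makes $k$ adaptive and arbitrarily correlated membership queries, provided that each query on its own is spread out. We prove, with no complexity assumption, that for fixed $d\ge 3$ and $k=\mathrm{polylog}(s)$ such a learner needs cost $2^{\log^{d-1}s/\mathrm{poly}(\log\log s)}$ to weakly learn circuits of depth $d$ and size $s$, on at least $\log^{d-1}s$ variables, with respect to the uniform distribution. This is tight up to the $\log\log s$ factors. For constant $k$ the bound improves to $2^{\Omega(\log^{d-1}s/\log\log s)}$, and agnostic learning of $s$-term DNF with small excess error $\epsilon\ge 1/s$ costs $s^{\Omega(\log(1/\epsilon)/\log\log s)}$. These two exponents coincide with those of the fastest known membership query algorithms.

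The main ingredient is a probabilistic construction of exactly $k$-wise independent Boolean functions on $n$ variables that have circuits of depth $d$ and size $2^{O(n^{1/(d-1)}\log^4n\log^3k)}$. For $k=\mathrm{poly}(n)$ this is, up to logarithmic factors in the exponent, the size needed for a single parity. It follows that $\mathrm{AC}^0$-natural proofs cannot improve the exponent of Håstad's lower bound by more than a polylogarithmic factor at any constant depth. At depth three this answers a question of Loff, Sherif, Talebanfard and Ugazio up to such a factor.

## 1. Introduction and Overview

Membership queries make decision trees and DNF expressions learnable in polynomial time with respect to the uniform distribution [KM91; Ja97]. The algorithms behind these results have no use for individual labels. Shamir and Shwartzman [ShSh95] and Jackson, Shamir and Shwartzman [JSS97] implemented them with statistics of correlated pairs of points. Bshouty and Feldman [BF02] showed that statistics of single points are enough if the learner may bias the attributes. These *extended statistical queries* keep the power that membership queries have for DNF, and they lead to algorithms that tolerate persistent noise.

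It is natural to ask where this power ends, and the first test case is the class of circuits of depth three. For single points the answer follows from [BF02], where parities are shown to be hard under all distributions without heavy points. Circuits of depth three and size $s$ compute parities of $\Omega(\log^2s)$ variables, so they are hard as well. This argument fails as soon as pairs are allowed, because the product of the labels at two neighboring points reveals one coefficient of a parity. Thus the standard source of statistical query lower bounds says nothing about the Kushilevitz-Mansour (`KM`) algorithm, or about algorithms that correlate more points.

We prove lower bounds that cover these algorithms. A query of *order* $k$ is a randomized experiment that makes $k$ membership queries, and the learner receives an estimate of its expected outcome. The points may depend on each other and on earlier labels in any way. We require only that each point, taken by itself, has constant min-entropy rate on every prefix. The cost of a learner accounts for the number of its queries, their tolerance and the advantage of its hypothesis. Its running time is not restricted.

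Our main learning result (Theorem 14) concerns circuits of fixed depth $d\ge3$ and size $s$ on at least $\log^{d-1}s$ variables. For $2\le k\le 2^{(\log s)^{1/7}}$, weak learning with queries of order $k$ has cost $2^{\Omega(N)}$, where

$$N=\left(\frac{\log s}{(\log\log s)^4\log^3k}\right)^{d-1}.$$

This is superpolynomial in $s$ throughout the range. For $k=\mathrm{polylog}(s)$ it is matched, up to $\log\log s$ factors in the exponent, by the Bounded Sieve of [BF02]. In this sense single points from biased product distributions already do as well on $\mathrm{AC}^0$ as any statistics of polylogarithmically many correlated points.

For constant $k$ we obtain the sharper bound $2^{\Omega(\log^{d-1}s/\log\log s)}$. Also for constant $k$, we show that agnostic learning of $s$-term DNF costs $s^{\Omega(\log(1/\epsilon)/\log\log s)}$ when $\epsilon$ lies between $1/s$ and a small constant (Theorem 16). Gopalan, Kalai and Klivans [GKK08] asked for an efficient agnostic learner for DNF. Within this model no such learner is polynomial in both $s$ and $1/\epsilon$.

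In place of parities we use $2k$-wise independent families of functions. It is easy to see that such families are hard for queries of order $k$. The difficulty is to compute them without increasing the depth. Our main technical result (Theorem 11) is that $k$-wise independent functions on $n$ variables have circuits of depth $d$ and size

$$2^{O(n^{1/(d-1)}\log^4n\log^3k)}.$$

Even pairwise independence requires size $2^{\Omega(n^{1/(d-1)})}$.

The construction is organized along a binary tree. A vertex at depth $\sigma$ reads a few parities, each of about $n/2^\sigma$ variables. Its task is to distinguish inputs at distance about $2^\sigma$. Each level of the tree therefore reads only about $n$ variables in total, up to polylogarithmic factors, as in the usual circuit for parity. A vertex chooses its next parities as a random function of the values read so far on its path. Inputs that have been separated once thus receive independent randomness afterwards, and this makes a union bound over all sets of $k$ inputs possible.

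The construction has a consequence outside learning. Polylogarithmic independence fools $\mathrm{AC}^0$ [Br10], so the truth tables of our circuits are pseudorandom for $\mathrm{AC}^0$. Hence no $\mathrm{AC}^0$-natural proof gives a lower bound above $2^{n^{1/(d-1)}\mathrm{polylog}(n)}$ for any fixed depth $d\ge3$ (Theorem 18).

### 1.1 Relation to Other Works

The statistical query model is due to Kearns [Kea93]. Our model extends those of [ShSh95; JSS97; BF02]. Lange and Qiao [LQ25] define a related class of statistical membership query algorithms and prove lower bounds for *testable* learning of classes such as parities and decision trees. Those classes are easy in the setting considered here. Queries on $k$ *independent* examples were studied by Blum, Kalai and Wasserman [BKW00] and by Feldman and Ghazi [FG17]. The variance argument of Section 4.1 is the order-$k$ version of a standard argument for pairwise independent families (see [CGKM22]).

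Under cryptographic assumptions, Kharitonov [Kh93] proved that circuits of a sufficiently large constant depth are hard to learn with membership queries. Hardness of depth three from random examples was derived from assumptions on local generators in [AR16; DV21]. Our bounds restrict the algorithm instead. In return they need no assumption, and they give nearly the exact exponent at every depth.

On the algorithmic side, Tal's Fourier bounds [Ta17] give time $\mathrm{poly}(n)2^{O(\log^{d-1}s\log\log s)}$ at constant error. Gheorghiu [Gh26] recently improved the exponent to $O(\log^{d-1}s/\log\log s)$. For $\epsilon\ge1/s$ he also gave an agnostic learner for DNF with running time $\mathrm{poly}(n)s^{O(1+\log(1/\epsilon)/\log\log s)}$. These are the exponents of our bounds for constant order. His hypotheses store individual labels, and we do not claim that his algorithms can be implemented with queries of constant order.

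Obtaining independence by combining random tables along an expander is Siegel's method [Si04]. Christiani, Pagh and Thorup [CPT15] build such expanders recursively from random tables, with the aim of fast evaluation on a RAM. Sparse random parities that respond to a given range of distances appear in [KOR00] and in the bounded-depth encoders of [GHK+13]. Lemma 9 is the ball-growing argument of [Aw85]. Our contribution is an expander whose tables can be combined within essentially the depth and size of parity.

Natural proofs were defined by Razborov and Rudich [RR97]. Loff, Sherif, Talebanfard and Ugazio [LSTU26] proved an unconditional barrier for $\mathrm{AC}^0$-natural proofs against constant-depth circuits. They asked whether circuits of depth three and size $2^{O(\sqrt n)}$ can be pseudorandom for $\mathrm{AC}^0$. We obtain size $2^{\sqrt n\,\mathrm{polylog}(n)}$.

### 1.2 Organization

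Section 2 defines the model and collects three elementary lemmas. Section 3 contains the two constructions of independent functions. The lower bounds for learning are proved in Section 4, and the consequence for natural proofs in Section 5.

## 2. Definitions and Notation

### 2.1 General Notation

Let $X=\{0,1\}^n$ with $n\ge2$. Boolean functions take values in $\{-1,+1\}$, with $+1$ for TRUE. We write $|u|$ for the Hamming weight of $u$, so the distance between $x$ and $x'$ is $|x\oplus x'|$. Expectations over $X$ are uniform, and $\log$ is to base 2.

Circuits consist of AND and OR gates of unbounded fan-in over literals. The size of a circuit is the number of its gates. The depth $d$ is a constant, and asymptotic notation may hide dependence on it.

A distribution $\mathcal F$ over Boolean functions on $X$ is a *$k$-wise independent family* if the values of $f\sim\mathcal F$ at any $k$ or fewer distinct points are independent and uniform. Equivalently, $\mathbf E_f\prod_{x\in A}f(x)=0$ whenever $1\le|A|\le k$.

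### 2.2 Statistical Queries of Higher Order

An *experiment of order $k$* is a randomized procedure $\psi$ that makes at most $k$ membership queries, possibly adaptively, and outputs a number in $[-1,1]$. Let $\psi(f)$ be its expected output when the target is $f$.

Let $0<\alpha\le1$. The experiment is *$\alpha$-spread* if for every Boolean function $f$, every $i\le k$, every $m\le n$ and every $z\in\{0,1\}^m$, the probability that its $i$-th query is made and begins with $z$ is at most $2^{-\alpha m}$. Some condition of this kind is necessary, since an experiment concentrated on one point is a membership query.

In the model $\mathrm{SQ}^k_\alpha$ the learner submits an $\alpha$-spread experiment $\psi$ of order $k$ and a tolerance $\tau$. The oracle may return any number within $\tau$ of $\psi(f)$. Here are some algorithms that fit the model.

- Ordinary statistical queries under the uniform distribution have $k=1$ and $\alpha=1$.
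- The model SQ–$\mathcal D_\rho$ of [BF02] uses product distributions with marginals in $\{\rho,1/2,1-\rho\}$, where $0<\rho<1/2$. It has $k=1$ and $\alpha=\log\frac1{1-\rho}$.
- The `KM` algorithm estimates $\mathbf E[f(yx)f(y'x)\chi(y)\chi(y')]$ for a parity $\chi$ and uniform $y,y',x$. Here $k=2$ and $\alpha=1$.
- The Harmonic Sieve has the same parameters. Its polynomially bounded boosting weights can be absorbed into the output of the experiment (see [JSS97]).

A learner has *cost* $T\ge 1$ if it always makes at most $T$ queries, each of tolerance at least $1/T$. It may be randomized and computationally unbounded. All guarantees must hold with probability at least $1/2$ against every valid oracle. The learner *weakly learns* a class at cost $T$ if, for every target $f$ in the class, it outputs a Boolean $h$ with $\mathbf E[fh]\ge1/T$. It *agnostically learns* a class $\mathcal C$ with excess error $\epsilon$ if, for every Boolean $f$, its output satisfies

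$$\Pr[h\ne f]\le\min_{g\in\mathcal C}\Pr[g\ne f]+\epsilon .$$

### 2.3 Nested Decision Trees

It is convenient to describe circuits as decision trees that query other decision trees. Let $W\ge1$ be an integer. Let $\mathcal T_0(W)$ consist of the constants and the literals. For $j\ge1$, let $\mathcal T_j(W)$ consist of the functions computed by decision trees of depth at most $W$ whose nodes query functions in $\mathcal T_{j-1}(W)$. These classes increase with $j$ and are closed under negation.

**Lemma 1** *Every parity of at most $W^j$ variables is in $\mathcal T_j(W)$. For $j\ge1$, every function in $\mathcal T_j(W)$ has a circuit of depth $j+1$ and size at most $8^{jW}$, with a top gate of either type.*

**Proof:** For the first claim, split the variables into $W$ groups and use induction.

For the second claim, closure under negation allows us to consider only a top OR gate. If $j=1$, the function is a DNF with at most $2^W$ terms. If $j>1$, it is an OR of at most $2^W$ accepting paths, and each path is an AND of at most $W$ functions in $\mathcal T_{j-1}(W)$. Represent these functions by circuits of depth $j$ with a top AND gate, and merge adjacent AND gates. The result has depth $j+1$ and size at most $1+2^W+W2^W8^{(j-1)W}\le8^{jW}$. $\square$

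### 2.4 Random Tables and Sparse Parities

A finite collection of maps $H_v$ on $X$ is *$k$-isolating* if for every $A\subseteq X$ with $1\le|A|\le k$, some $H_v$ takes some value exactly once on $A$.

**Lemma 2 (Siegel [Si04])** *Let the maps $H_v$ be $k$-isolating, and let the $T_v$ be tables of independent uniform signs. Then $f(x)=\prod_vT_v(H_v(x))$ is a $k$-wise independent family.*

**Proof:** Some table entry occurs exactly once in $\prod_{x\in A}f(x)$, so this product has expectation zero. $\square$

A *random $q$-parity* is chosen as follows. Draw $q$ coordinates independently and uniformly, and take the parity of a uniformly random subset of the set drawn. We regard it as a linear form over $\mathrm{GF}(2)$.

**Lemma 3** *For every $u\in X$, a random $q$-parity is nonzero on $u$ with probability at least $\frac14\min\{1,q|u|/n\}$.*

**Proof:** The drawn set meets the support of $u$ with probability at least $1-e^{-q|u|/n}\ge\frac12\min\{1,q|u|/n\}$. When it does, the parity is nonzero with probability $1/2$. $\square$

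## 3. Independent Functions of Small Depth

We give two constructions of isolating maps. The first is linear, and its cost is polynomial in $k$. It gives our sharpest bounds for constant $k$. The second is adaptive, and its cost is polynomial in $\log k$.

### 3.1 A Linear Construction

**Theorem 4** *Let $d\ge3$, and let $W_0,\dots,W_{d-2}$ be integers with*

$$W_i\ge8\ln(ek)\quad\text{for all } i,\qquad P:=\prod_iW_i\ge192\,nk\ln(ek)\ln n .$$

*There is a $k$-wise independent family on $X$ contained in $\mathcal T_{d-1}(2\max_iW_i)$. If $d=3$, each of its functions is a decision tree of depth at most $2W_0$ whose nodes query functions of at most $W_1$ variables.*

**Proof:** Take a rooted tree with levels $0,\dots,d-2$ in which a vertex at level $i<d-2$ has $W_i$ children. Put $t_i=\prod_{j<i}W_j$. Then level $i$ has $t_i$ vertices, $t_0=1$ and $t_{d-1}=P$.

Give each vertex at level $i$ a list of $W_i$ random $q_i$-parities, where $q_i=P/t_{i+1}$. All choices are independent. For a leaf $v$, let $H_v(x)$ be the values at $x$ of all parities on the path from the root to $v$. Call a vertex *blind* to $u$ if all its parities vanish on $u$.

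Fix $u\ne0$ and let $\kappa=24k\ln n$. Since $1\le\kappa|u|\le P$, there is a level $i$ with $t_i\le\kappa|u|\le t_{i+1}$. By Lemma 3, the vertices of this level are blind to $u$ independently, each with probability at most $e^{-y}$, where

$$y=\frac14\min\left\{W_i,\frac{|u|P}{nt_i}\right\}.$$

We have $|u|P/(nt_i)\ge P/(n\kappa)\ge8\ln(ek)$, and so $y\ge2\ln(ek)$. We also have

$$yt_i=\tfrac14\min\{t_{i+1},|u|P/n\}\ge\kappa|u|/4 .$$

Let $z=\lceil t_i/k\rceil$. The probability that at least $z$ vertices of level $i$ are blind to $u$ is at most

$$\binom{t_i}{z}e^{-yz}\le(ek\,e^{-y})^z\le e^{-yz/2}\le e^{-\kappa|u|/(8k)}=n^{-3|u|}.$$

The sum of these bounds over all $u\ne0$ is at most $\sum_{j\ge1}n^{-2j}<1$. Fix the parities so that none of these events occurs.

For distinct $x,x'$, the equality $H_v(x)=H_v(x')$ means that every vertex on the path to $v$ is blind to $x\oplus x'$. It therefore holds for less than a $1/k$ fraction of the leaves. Given $A$ with $|A|\le k$ and $x\in A$, some leaf consequently separates $x$ from all other points of $A$. The maps are $k$-isolating, and Lemma 2 gives the family.

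To compute a function of the family, fix a vertex at level $i$ and the values of the parities at its proper ancestors. The product of the table entries at the leaves below this vertex is computed by a decision tree that queries the $W_i$ parities of the vertex and then the corresponding products for its children. At a leaf, each parity involves at most one variable and the tree outputs a table entry.

Let $W=\max_iW_i$. Since $q_i\le W^{d-2-i}$, Lemma 1 and induction from the leaves show that the product at level $i$ is in $\mathcal T_{d-1-i}(2W)$. If $d=3$, each parity of the root and each function of a child involves at most $W_1$ variables. $\square$

Taking all $W_i$ equal and applying Lemma 1 gives the following.

**Corollary 5** *For fixed $d\ge3$ and fixed $k$, there is a $k$-wise independent family on $X$ whose functions have circuits of depth $d$ and size $2^{O((n\log n)^{1/(d-1)})}$.*

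### 3.2 An Adaptive Construction

The previous proof handles the other points of $A$ one at a time, and so it loses a factor of $k$. We now remove this loss. Let $k\ge2$ and set

$$L=\lfloor\log n\rfloor+1,\qquad b=\lceil\log k\rceil,\qquad\gamma=\frac1{8Lb},\qquad B=2^{14}L^3b^2,\qquad\ell=12B .$$

For $0\le\sigma<L$ set

$$\Lambda_\sigma=32Lb\,2^\sigma,\qquad m_\sigma=32L\Lambda_\sigma=2^{10}L^2b\,2^\sigma .$$

We first fix one linear sketch of the input for each distance scale.

**Lemma 6** *For each $\sigma$ there is an $m_\sigma\times n$ matrix $\Phi_\sigma$ over $\mathrm{GF}(2)$ with at most $2^{L-\sigma}$ ones in each row, such that $|\Phi_\sigma u|\ge m_\sigma/8$ whenever $2^\sigma\le|u|\le\Lambda_\sigma$.*

**Proof:** Let the rows be independent random $2^{L-\sigma}$-parities. Since $2^L>n$, each row is nonzero on such a vector $u$ with probability at least $1/4$. By Hoeffding's inequality, $|\Phi_\sigma u|<m_\sigma/8$ with probability at most $e^{-m_\sigma/32}=e^{-L\Lambda_\sigma}$. There are at most $(n+1)^{\Lambda_\sigma}\le2^{L\Lambda_\sigma}$ such vectors. $\square$

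We say that $x$ and $x'$ are *$\sigma$-apart* if $\Phi_\sigma x$ and $\Phi_\sigma x'$ differ in at least $m_\sigma/8$ positions.

Consider the complete binary tree with depths $0,\dots,L-1$. On input $x$, each vertex receives a string from its parent, extends it in $b$ rounds, and passes the result to its children. We call this string the *history*. The root receives the empty string.

Suppose that a vertex $v$ at depth $\sigma$ begins a round with history $\eta$. It appends to $\eta$ the bits of $\Phi_\sigma x$ at the positions in a list

$$I(v,\eta)\in\{1,\dots,m_\sigma\}^\ell .$$

The lists are part of the construction and will be fixed in Lemma 7. The length of $\eta$ determines the round, so different rounds use different lists.

Let $H_{v,i}(x)$ be the history after $i$ rounds at $v$. Thus $H_{v,0}(x)$ is the history received from the parent. For a leaf $v$ put $H_v=H_{v,b}$.

### 3.3 The Maps Are Isolating

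Fix a set $A\subseteq X$, a depth $\sigma$ and a round $1\le i\le b$. A pair $(v,\eta)$ with $v$ at depth $\sigma$ is a *failure for $A$* in this round if there are $\sigma$-apart points $x,x'\in A$ with

$$H_{v,i-1}(x)=H_{v,i-1}(x')=\eta\qquad\text{and}\qquad H_{v,i}(x)=H_{v,i}(x').$$

The next lemma bounds the number of failures for all sets at once. It uses the fact that vertices at depth $\sigma$ see the input only through short sketches. The union bound therefore pays for the sketch of a point and not for its $n$ bits.

**Lemma 7** *The lists can be chosen so that, for every $\sigma$, every $i$ and every $A$ with $|A|\le k$, there are at most $\gamma2^\sigma|A|$ failures for $A$ at depth $\sigma$ in round $i$.*

**Proof:** Choose all entries of all lists independently and uniformly. Fix $\sigma$, $i$ and a size $1\le a\le k$. Condition on the lists used at smaller depths and on those used at depth $\sigma$ before round $i$.

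The histories of $x$ up to depth $\sigma$ depend only on $Y(x)=(\Phi_0x,\dots,\Phi_\sigma x)$, which has fewer than $2m_\sigma$ bits. Whether two points are $\sigma$-apart also depends only on their values of $Y$. It is therefore enough to consider the at most $2^{2m_\sigma a}$ possible sequences $(Y(x))_{x\in A}$ with $|A|=a$.

Fix one such sequence. At most $2^\sigma a\le nk$ pairs $(v,\eta)$ are reached at the start of round $i$, and they are determined by the conditioning. Whether $(v,\eta)$ is a failure depends only on $I(v,\eta)$, so these events are independent. Each has probability at most

$$k^2(7/8)^\ell\le k^22^{-\ell/6}=k^22^{-2B}.$$

Let $z=\lfloor\gamma2^\sigma a\rfloor+1$. The probability of at least $z$ failures is at most $(nk^32^{-2B})^z$. Moreover,

$$2m_\sigma a=B\gamma2^\sigma a<Bz .$$

Hence the probability that some sequence has at least $z$ failures is at most $(nk^32^{-B})^z\le nk^32^{-B}$. Summing over $\sigma$, $i$ and $a$ gives at most $Lb\,nk^42^{-B}\le2^{2L+5b-B}<1$. $\square$

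From now on the lists are fixed as in Lemma 7, and the rest of the argument is deterministic.

A single failure may involve many points, so Lemma 7 does not directly bound the number of colliding points. The rounds are there to overcome this. Each round doubles the size of the sets that can be handled.

**Lemma 8** *Let $0\le i\le b$ and $|C|\le\min\{2^i,k\}$. For each vertex $v$ at depth $\sigma$, let $C_v\subseteq C$ be a set in which any two distinct points with the same value of $H_{v,0}$ are $\sigma$-apart. By making at most $i\gamma2^\sigma|C|$ deletions in total from the sets $C_v$, we can make each $H_{v,i}$ injective on $C_v$.*

**Proof:** We use induction on $i$. The case $i=0$ is trivial.

For $i>0$, split $C$ into two parts of size at most $2^{i-1}$. Apply the induction hypothesis to each part and its intersections with the sets $C_v$. This takes at most $(i-1)\gamma2^\sigma|C|$ deletions. Afterwards, $H_{v,i-1}$ takes each value at most twice on $C_v$.

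Suppose that two remaining points of $C_v$ have the same value of $H_{v,i}$. They then have the same value $\eta$ of $H_{v,i-1}$ and the same value of $H_{v,0}$. So they are $\sigma$-apart, and $(v,\eta)$ is a failure for $C$. Delete one of the two points from $C_v$. Each failure causes at most one deletion, so Lemma 7 bounds the new deletions by $\gamma2^\sigma|C|$. $\square$

The sketch $\Phi_\sigma$ gives no guarantee for distances above $\Lambda_\sigma$. We therefore apply Lemma 8 inside clusters of small diameter.

**Lemma 9** *Let $|A|\le k$ and $r\ge1$. After discarding at most $|A|/(8L)$ points, we can partition $A$ into clusters of diameter at most $16Lbr$ so that points in different clusters are at distance greater than $r$.*

**Proof:** Pick a remaining point, and let $A^{(j)}$ be the set of remaining points within distance $jr$ of it. Since $(1+\frac1{8L})^{8Lb}\ge2^b\ge k$, there is $0\le j<8Lb$ with $|A^{(j+1)}|\le(1+\frac1{8L})|A^{(j)}|$. Make $A^{(j)}$ a cluster, discard $A^{(j+1)}\setminus A^{(j)}$, and repeat on the points outside $A^{(j+1)}$. $\square$

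**Lemma 10** *For every $A$ with $|A|\le k$, the average of $|H_v(A)|$ over the leaves $v$ is at least $\frac34|A|$. In particular, the maps $H_v$ are $k$-isolating.*

**Proof:** By induction on $\sigma$ we construct sets $A_v\subseteq A$, for the vertices $v$ at depth $\sigma$, with two properties:

1. $\sum_v|A\setminus A_v|\le\frac{\sigma+1}{4L}\,2^\sigma|A|$;
2. distinct points of $A_v$ with the same value of $H_{v,b}$ are at distance at least $2^{\sigma+1}$.

Start by giving each vertex the set of its parent, or $A$ if it is the root. At this point $\sum_v|A\setminus A_v|\le\frac{\sigma}{4L}2^\sigma|A|$. Also, distinct points of $A_v$ with the same value of $H_{v,0}$ are at distance at least $2^\sigma$.

Apply Lemma 9 to $A$ with $r=2^{\sigma+1}$, and delete the discarded points from every $A_v$. This takes at most $2^\sigma|A|/(8L)$ deletions. Each cluster $C$ has diameter at most $\Lambda_\sigma$. By Lemma 6, the sets $C_v=C\cap A_v$ satisfy the hypothesis of Lemma 8. Apply that lemma with $i=b$ to every cluster. This takes at most $b\gamma2^\sigma|A|=2^\sigma|A|/(8L)$ further deletions, so property 1 holds. Two remaining points of $A_v$ with the same value of $H_{v,b}$ lie in different clusters, so property 2 holds.

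At the leaves, $\sigma+1=L$ and $2^L>n$. Hence $H_v$ is injective on $A_v$, and the average size of $A_v$ is at least $\frac34|A|$. If $A$ is nonempty, some $H_v$ thus takes more than $|A|/2$ values on $A$, and one of these values is taken exactly once. $\square$

### 3.4 The Circuits

**Theorem 11** *Fix $d\ge3$. For all $n,k\ge2$ there is a $k$-wise independent family on $\{0,1\}^n$ whose functions have circuits of depth $d$ and size*

$$2^{O(n^{1/(d-1)}\log^4n\log^3k)}.$$

**Proof:** By Lemmas 10 and 2, the product $f(x)=\prod_vT_v(H_v(x))$ over the leaves is $k$-wise independent. Fix the tables.

For a vertex $v$ and a history $\eta$ of the length that $v$ receives, start the process at $v$ with history $\eta$. Let $F_{v,\eta}(x)$ be the product of the resulting table entries at the leaves below $v$. The function $f$ is obtained at the root.

Define the *height* of a vertex at depth $\sigma$ to be $L-\sigma$, so that leaves have height 1. A vertex of height $g$ reads $b\ell$ parities, each of at most $2^g$ variables. Put

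$$a=\lceil L/(d-1)\rceil,\qquad W=(ab\ell+1)2^a .$$

We prove by induction on $j\ge1$ that $F_{v,\eta}\in\mathcal T_j(W)$ whenever $v$ has height $g\le ja$. We may assume that $g>(j-1)a$.

The decision tree simulates, from the top down, all vertices in the subtree of $v$ whose height exceeds $(j-1)a$. There are $2^{g-g'}$ such vertices of height $g'$. Each parity read by one of them splits into at most $2^{g'-(j-1)a}$ parities of at most $2^{(j-1)a}\le W^{j-1}$ variables. By Lemma 1, these are in $\mathcal T_{j-1}(W)$. Height $g'$ therefore takes at most

$$2^{g-g'}\cdot b\ell\cdot2^{g'-(j-1)a}\le b\ell2^a$$

queries, and there are at most $a$ heights to simulate. Choosing the lists takes no queries, since the decision tree knows all the histories computed so far.

If $j=1$, the tree now knows the history at every leaf and outputs the product. If $j>1$, it knows the history $\eta'$ received by each of the at most $2^a$ descendants $v'$ of height $(j-1)a$. It queries the functions $F_{v',\eta'}$, which are in $\mathcal T_{j-1}(W)$ by induction, and multiplies the answers. In both cases its depth is at most $W$.

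Thus $f\in\mathcal T_{d-1}(W)$. Since $2^a\le4n^{1/(d-1)}$ and $ab\ell=O(L^4b^3)$, Lemma 1 gives the stated size. $\square$

**Remark 12** *The power $n^{1/(d-1)}$ is optimal for every $k\ge2$. In a pairwise independent family the expected average sensitivity is $n/2$. A circuit of depth $d$ and size $s$ has average sensitivity $O(\log^{d-1}s)$ [Bo97]. Hence some function in the family requires size $2^{\Omega(n^{1/(d-1)})}$.*

## 4. Limitations of Statistical Queries of Higher Order

We first show that independence makes a class hard for $\mathrm{SQ}^k_\alpha$. We then apply this to the families of Section 3.

### 4.1 The General Bound

For $N\le n$, we identify a function on $\{0,1\}^N$ with the function on $X$ that applies it to the first $N$ variables.

**Theorem 13** *Let $\mathcal F$ be a $2k$-wise independent family on $\{0,1\}^N$. If a learner in $\mathrm{SQ}^k_\alpha$ weakly learns the support of $\mathcal F$ at cost $T$, then*

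$$T\ge\left(\frac{2^{\alpha N}}{4k^2}\right)^{1/3}.$$

**Proof:** Let $\psi$ be an $\alpha$-spread experiment of order $k$. For fixed coins it is a decision tree of depth at most $k$ in the $2^N$ values of $f$. Hence $\psi(f)$ is a polynomial of degree at most $k$ in these values, and $\psi(f)^2$ has degree at most $2k$. The mean $\mu_\psi$ and the variance of $\psi(f)$ are therefore the same for $f\sim\mathcal F$ as for a uniformly random function on $\{0,1\}^N$.

For $z\in\{0,1\}^N$, let $p_z(f)$ be the probability that some query of $\psi$ begins with $z$. Then $p_z(f)\le k2^{-\alpha N}$ and $\sum_zp_z(f)\le k$. Let $f^z$ be $f$ with its value at $z$ negated. With the same coins, the runs on $f$ and on $f^z$ agree unless such a query is made. So $|\psi(f)-\psi(f^z)|\le2p_z(f)$. The Poincaré inequality on the cube [O14] gives, for a uniformly random $f$,

$$\mathbf{Var}[\psi(f)]\le\sum_z\mathbf E\left[\left(\frac{\psi(f)-\psi(f^z)}2\right)^2\right]\le\mathbf E\sum_zp_z(f)^2\le k^22^{-\alpha N}.\tag{1}$$

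Fix the coins of the learner and answer every query $\psi$ by $\mu_\psi$. This *reference run* produces at most $T$ queries and a hypothesis $h$, none of which depend on $f$. The correlation $\mathbf E_x[f(x)h(x)]$ is the value of an $\alpha$-spread experiment of order 1, and its mean over $f$ is zero.

Call $f$ *exceptional* if $|\psi(f)-\mu_\psi|\ge1/T$ for one of these at most $T+1$ experiments. By (1) and Chebyshev's inequality, $f\sim\mathcal F$ is exceptional with probability at most $2T^3k^22^{-\alpha N}$.

Consider the oracle that answers $\mu_\psi$ whenever this answer is valid, and answers $\psi(f)$ otherwise. If $f$ is not exceptional, the learner follows the reference run and fails. Averaging over the coins and over $f$ gives $1/2\le2T^3k^22^{-\alpha N}$. $\square$

### 4.2 Circuits of Constant Depth

**Theorem 14** *Fix $d\ge3$ and $0<\alpha\le1$. Let $s$ be sufficiently large and let $n\ge\log^{d-1}s$. Suppose that circuits of depth $d$ and size $s$ on $n$ variables are weakly learned in $\mathrm{SQ}^k_\alpha$ at cost $T$.*

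1. *If $k$ is fixed, then $\log T=\Omega(\log^{d-1}s/\log\log s)$.*
2. *If $2\le k\le2^{(\log s)^{1/7}}$, then*
$$\log T=\Omega\left(\left(\frac{\log s}{(\log\log s)^4\log^3k}\right)^{d-1}\right).$$

*In both cases $T$ is superpolynomial in $s$.*

**Proof:** Let $N$ be the integer part of $c$ times the expression inside $\Omega(\cdot)$, where $c>0$ is a small constant. Then $N\le\log^{d-1}s\le n$ and $\log N=O(\log\log s)$.

Apply Corollary 5 in the first case, and Theorem 11 in the second, with $N$ variables and independence $2k$. If $c$ is small enough, the circuits have size at most $s$.

In both cases $N=\Omega((\log s)^{8/7}/(\log\log s)^8)$. So $\log k=o(N)$ and $\log s=o(N)$. Theorem 13 now gives $\log T=\Omega(N)$. $\square$

**Remark 15** *For $k=\mathrm{polylog}(s)$ and $n\le\mathrm{poly}(s)$, Theorem 14 is tight up to a factor $\mathrm{poly}(\log\log s)$ in $\log T$.*

*To see this, fix $\epsilon>0$. Tal [Ta17] proved that a circuit of depth $d$ and size $s$ has Fourier weight at most $\epsilon$ above some degree $D=O(\log^{d-1}s)$. He also proved that it has weight at most $\epsilon$ outside some set of $M=2^{O(\log^{d-1}s\log\log s)}$ coefficients. The coefficients of degree at most $D$ and magnitude at least $\theta=\sqrt{\epsilon/M}$ thus carry all but $3\epsilon$ of the weight.*

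*The `KM` algorithm finds these coefficients in $\mathrm{SQ}^2_1$. The Bounded Sieve [BF02, Theorem 12] finds them in SQ–$\mathcal D_\rho$ at cost $\mathrm{poly}(n,2^D,1/\theta)$. Estimating them and taking the sign of the resulting polynomial gives error $O(\epsilon)$ at cost $\mathrm{poly}(n)2^{O(\log^{d-1}s\log\log s)}$.*

### 4.3 Agnostic Learning of DNF

An OR of a few CNF formulas is correlated with one of them or with a constant. Gopalan, Kalai and Klivans [GKK08] used this to relate agnostic learning at depth two to weak learning at depth three. We combine their observation with the unbalanced case of Theorem 4.

**Theorem 16** *Fix $k$ and $0<\alpha\le1$. There is $\epsilon_0>0$ such that the following holds for all sufficiently large $s$, all $n\ge\log^2s$ and all $1/s\le\epsilon\le\epsilon_0$. Agnostic learning of $s$-term DNF with excess error $\epsilon$ in $\mathrm{SQ}^k_\alpha$ requires cost*

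$$s^{\Omega(\log(1/\epsilon)/\log\log s)}.$$

**Proof:** Set

$$W_0=\left\lfloor\tfrac12\log\tfrac1{16\epsilon}\right\rfloor,\qquad W_1=\left\lfloor\tfrac12\log s\right\rfloor,\qquad N=\left\lfloor\frac{cW_0W_1}{\log\log s}\right\rfloor .$$

For small enough constants $\epsilon_0$ and $c$ we have $N\le\log^2s$, and Theorem 4 applies with $d=3$, $N$ variables and independence $2k$.

Let $f$ belong to the resulting family. Its decision tree has at most $2^{2W_0}\le1/(16\epsilon)$ paths. The inputs that follow a given path are the solutions of a CNF with at most $2W_02^{W_1}\le s$ clauses.

We claim that $f$ has correlation at least $4\epsilon$ with some DNF of at most $s$ terms. If $\mathbf E[f]\ge1/2$, the constant TRUE will do. Otherwise $\Pr[f=-1]>1/4$, so some path with output $-1$ is followed by a set $G$ of measure at least $4\epsilon$. Let $g$ be $-1$ on $G$ and $+1$ elsewhere. Then $g$ is a DNF with at most $s$ terms, and

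$$\mathbf E[fg]+\mathbf E[-f]=2\Pr[G]\ge8\epsilon .$$

So either $g$ or the constant FALSE has correlation at least $4\epsilon$ with $f$.

An agnostic learner of cost $T$ therefore outputs $h$ with $\mathbf E[fh]\ge2\epsilon$. It thus weakly learns the family at cost $\max\{T,1/\epsilon\}$. By Theorem 13, this maximum is $2^{\Omega(N)}$. Since $\log(1/\epsilon)=o(N)$, we conclude that $T=2^{\Omega(N)}$. $\square$

**Remark 17** *These bounds concern statistical access only. Once the maps $H_v$ are fixed, our functions are linear over $\mathrm{GF}(2)$ in their tables. Like parities, they can be learned from exact labels by Gaussian elimination.*

## 5. A Barrier for Natural Proofs

A property of Boolean functions on $n$ variables is *$\mathrm{AC}^0$-natural* [RR97] if it holds for at least a $2^{-O(n)}$ fraction of all functions and is decided from the truth table by circuits of constant depth and size $2^{O(n)}$. It is *useful* against a class of circuits if, for infinitely many $n$, no function computed in the class has the property.

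We use Braverman's theorem [Br10]. It states that, for each fixed $D$, a circuit of depth $D$ and size $S$ cannot distinguish a $K$-wise independent distribution from the uniform one with advantage more than $\delta$, for some $K=(\log(S/\delta))^{O(D^2)}$.

**Theorem 18** *Fix $d\ge3$. For every $n$ there is a distribution over circuits of depth $d$ and size $2^{O(n^{1/(d-1)}\log^{10}n)}$ on $n$ variables with the following property. For all constants $c,D$ and all sufficiently large $n$, no circuit of depth $D$ and size $2^{n^c}$ distinguishes their truth tables from uniform strings with advantage more than $2^{-n^c}$. Consequently, no $\mathrm{AC}^0$-natural property is useful against circuits of this depth and size.*

**Proof:** Apply Theorem 11 with $k=2^{\lceil\log^2n\rceil}$. The truth table is a $k$-wise independent string. For $S=1/\delta=2^{n^c}$, Braverman's theorem requires independence $n^{O(1)}$, which is less than $k$ for large $n$.

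For the last claim take $c=2$. A natural property holds for a function from our distribution with probability at least $2^{-O(n)}-2^{-n^2}$. This is positive for all large $n$. $\square$

For comparison, the switching lemma gives the lower bound $2^{\Omega(n^{1/(d-1)})}$ [Ha86].

## 6. Conclusions and Open Problems

At every constant depth, polynomially high independence costs little more than a parity. As a result, statistics of spread membership queries of order up to $2^{(\log s)^{1/7}}$ cannot learn depth three at polynomial cost, although order one suffices for depth two. For polylogarithmic order, the cost of learning depth $d$ is determined up to $\log\log s$ factors in the exponent.

Several questions remain. Our bounds for constant order have the same exponents as the algorithms of [Gh26]. An implementation of those algorithms with queries of constant order would determine the exponents up to constant factors. We do not know whether the factor $\log n$ in Corollary 5 is necessary for some constant $k$. The question of [LSTU26] with size exactly $2^{O(\sqrt n)}$ also remains open. Finally, our isolating maps are obtained by the probabilistic method, and it would be useful to have explicit ones.
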